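# A Short Proof of Asymptotic Normality for the Kernel Joint Density Estimator With Irregularly Observed Spatial Data

Claude

*Autonomous unpublished manuscript*

The main theorem of Lu and Tjøstheim (2014) states that a kernel estimator of the joint density of a mixing random field, observed at irregular sites, is asymptotically normal. Its proof uses a cross-term variance estimate and the Stein–Bolthausen method. This article replaces both by one elementary inequality, which compares the summands of the estimator with independent copies. For fields with smooth pair densities and bounded densities at up to four sites, it gives a central limit theorem for any design whose weights satisfy explicit negligibility, counting and mixing conditions. We also show that the published assumptions are incompatible, so that the theorem as printed holds vacuously. Its conclusion, with the same rate, centering and variance, is then proved under assumptions that can be met. In these, the sampling intensity condition is replaced by limits for sums of the spatial weights, the mixing bound is taken for a pair of sites, and the usual bound against oversmoothing is added. For randomly located sites in an expanding domain, the required properties of the weights are proved under explicit rate conditions.

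KEY WORDS: Asymptotic normality; Characteristic function; Domain-expanding infill asymptotics; Kernel method; Strong mixing.

## 1. INTRODUCTION

The joint density of a random field at two locations describes dependence that a covariance function can miss. With irregular sites there may be no two observations at exactly the lag of interest. Lu and Tjøstheim (2014), referred to below as LT, therefore smooth over lags as well as over observed values. Their main result, Theorem 4, is the asymptotic normality of this estimator.

On a lattice, such results have been obtained by blocking (Tran 1990; Hallin, Lu, and Tran 2004) and by Lindeberg's replacement method (El Machkouri 2011). For irregular sites, LT first find the variance through a cross-term lemma. They then apply the criterion of Bolthausen (1982), which leaves three error terms to be estimated with the help of fourth-order moments. Both steps are deferred to their online supplement, which we have not consulted. Kurisu (2019) takes the same route for spatial regression. We know of no other proof for the joint density estimator.

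The purpose of this article is to remove both steps. A pair of sites contributes appreciably only when its two observations fall in narrow windows, so neighboring pairs seldom contribute together; see Claeskens and Hall (2002) for this phenomenon in time series. The characteristic function of the estimator therefore nearly factorizes, and the limit theorem for independent variables finishes the proof. The variance of the dependent sum is never computed, and no moment of a summand beyond the second is used. Nor is any series of mixing coefficients summed.

The ingredients are classical. Telescoping a product of characteristic functions goes back at least to Volkonskii and Rozanov (1959). The closest earlier work is Bardet, Doukhan, Lang, and Ragache (2008, Lemma 3 and Proposition 4.2), who use the resulting covariances, without blocks, for density estimation in weakly dependent time series with a bounded Lipschitz kernel. Our division into near and far terms follows the Poisson approximation of Chen (1975) and Arratia, Goldstein, and Gordon (1989). The contribution here is to combine these ideas over pairs of sites.

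One feature of LT's theorem must be stated at the outset: its sampling and bandwidth assumptions contradict each other (Proposition 1). This proves the printed statement in full, but says nothing about the estimator. We therefore also prove its conclusion under a satisfiable version of the assumptions. Three changes are involved, concerning the design, the mixing bound and the size of the bandwidth. They are explained in Section 3. No result of LT is used in the proofs.

The article proceeds as follows. Section 2 defines the estimator and Section 3 lists the assumptions. The theorems are stated in Section 4 and illustrated in Section 5. Their proofs are in Section 6.

## 2. METHODOLOGY

### 2.1 The Estimator as a Sum Over Pairs

Let $\{Y(\mathbf s):\mathbf s\in\mathbb R^2\}$ be strictly stationary. We observe $Y_i=Y(\mathbf s_i)$ at distinct nonrandom sites $\mathbf s_1,\dots,\mathbf s_N$, which may depend on $N$. For $\mathbf s\ne\mathbf 0$, let $f(\cdot,\cdot;\mathbf s)$ be the density of $(Y(\mathbf s),Y(\mathbf 0))$; this is the orientation in LT's equation (9.28). Fix $x$, $y$ and $\mathbf s_0\neq\mathbf 0$, and write $f_0=f(x,y;\mathbf s_0)$.

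Take kernels $K$ on $\mathbb R$ and $L$ on $\mathbb R^2$, and bandwidths $h=h_N\to0$ and $b=b_N\to0$. For an ordered pair $e=(j,\ell)$, put

$$
\mathbf d_e=\mathbf s_j-\mathbf s_\ell,\qquad
L_e=L\Big(\frac{\mathbf d_e-\mathbf s_0}{b}\Big),\qquad
K_e=K\Big(\frac{Y_j-x}{h}\Big)K\Big(\frac{Y_\ell-y}{h}\Big).
$$

Sums over $e$ run through $\mathcal E=\{e:L_e\ne0\}$, whose cardinality is denoted by $m$. With $\Lambda_1=\sum_e L_e$, assumed nonzero, LT's estimator is

$$
\hat f=\frac1{h^2\Lambda_1}\sum_eL_eK_e .
$$

Set $\Lambda_2=\sum_eL_e^2$, $a_e=L_e/\sqrt{\Lambda_2}$ and $X_e=a_eK_e/h$. Then $\sum_e a_e^2=1$ and

$$
\frac{h\Lambda_1}{\sqrt{\Lambda_2}}(\hat f-E\hat f)=\sum_e(X_e-EX_e). \tag{2.1}
$$

### 2.2 Domain-Expanding Infill (DEI) Asymptotics

LT describe the design by

$$
\delta_N=\max_j\min_{i\ne j}\|\mathbf s_i-\mathbf s_j\|,\qquad
\Delta_N=\min_j\max_{i}\|\mathbf s_i-\mathbf s_j\|,
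$$

and require, for a constant $c_1>0$,

$$
\delta_N\to0,\qquad \Delta_N\to\infty,\qquad
\|\mathbf s_i-\mathbf s_j\|\ge c_1\delta_N\quad(i\ne j). \tag{2.2}
$$

## 3. ASSUMPTIONS AND NOTATION

Limits are taken as $N\to\infty$, and $C$ denotes a constant that does not depend on $N$ or on the indices. For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let

$$
\alpha(\mathcal A,\mathcal B)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal A,\ B\in\mathcal B\}.
$$

Fix $\kappa>0$, put $\theta=\kappa/(2+\kappa)$, and fix $\gamma>\max\{1,2\theta\}$. The following conditions, together with (2.2), are all among the hypotheses of LT's Theorem 4.

*Assumption (I) (spatial process):*

(i) For finite $\mathcal S,\mathcal S'\subset\mathbb R^2$ at distance $d$, the $\sigma$-fields generated by the field on these sets have $\alpha$-coefficient at most $\psi(|\mathcal S|,|\mathcal S'|)\varphi(d)$. Here $\varphi(d)\downarrow0$ as $d\to\infty$, and $\psi$ is symmetric and nondecreasing in each argument.

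(ii) The function $f(u,v;\mathbf s)$ is twice continuously differentiable in $(u,v,\mathbf s)$ for $\mathbf s\neq\mathbf 0$.

(iii) With $p$ the marginal density, $|f(u,v;\mathbf s_i-\mathbf s_j)-p(u)p(v)|\le C$ for $i\ne j$. The joint densities at three and at four distinct sites are bounded by $C$.

*Assumption (II) (sampling intensity):* There is a probability density $f_{\mathbf S}$ such that $N^{-1}\#\{i:\mathbf s_i\in A\}\to\int_Af_{\mathbf S}$ for all measurable $A$.

*Assumption (III) (kernels):* We have $\int K=1$, $\int uK(u)\,du=0$ and $\int L=1$, and $L$ has bounded support. These integrals converge absolutely, as do $\mu_{K,2}=\int u^2K(u)\,du$, $\nu_K=\int K^2$ and $\nu_L=\int L^2$.

*Assumption (IV) (bandwidths):*

(a) $\delta_N^{-2(1+2/\gamma)}h^{1-2\theta/\gamma}\to0$.

(b) $Nhb\to\infty$, $Nhb^2\to0$, and

$$
c_N:=(Nb^2\delta_N^{-2}h^{-2\theta})^{1/\gamma}\to\infty,\qquad
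Nb^2\delta_N^{-2}h^{2(\gamma-2\theta)/(2+\gamma)}\to0 .
$$

*Assumption (J):* $N\psi(1,N)\varphi(c_N)\to0$.

LT's other hypotheses will not be needed. They include two summability conditions on $\varphi$ and the condition $c_N/(Nbh\delta_N)\to0$.

Since the list above cannot be satisfied, we also consider the following three modifications.

*Assumption (II′) (in place of (II)):* For a constant $A_0>0$,

$$
\Lambda_1\sim A_0(Nb)^2,\quad \Lambda_2\sim A_0\nu_L(Nb)^2,\quad
\sum_e|L_e|=O(\Lambda_1),\quad \max_e|L_e|=o(Nhb).
$$

*Assumption (J′) (in place of (J)):* $N\psi(2,N)\varphi(c_N)\to0$.

*Assumption (H):* $Nbh^3=O(1)$.

Under (IV)(b), the last two parts of (II′) are automatic for a bounded nonnegative $L$. The first two are the limits that LT draw from (II) in their Lemma 2, with $A_0=\int f_{\mathbf S}(\mathbf s+\mathbf s_0)f_{\mathbf S}(\mathbf s)\,d\mathbf s$. They concern the sites alone, and Theorem 2 below does without them. Their analog for random sites is proved in Section 6.4.

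For deterministic sites, some such hypothesis is unavoidable, because weak convergence of the design says nothing at scale $b$. To see this, take a square grid with one axis along $\mathbf s_0$ and mesh $\|\mathbf s_0\|/(\lceil b^{-1/2}\rceil+1/2)$. Move every site to within $b$ of its nearest grid point. Weak convergence is unaffected, but $\mathcal E$ is empty for large $N$.

Assumption (J′) reflects the fact that each summand involves two sites. It is equivalent to (J) whenever $\psi(2,N)=O(\psi(1,N))$. This covers $\psi\equiv1$ and both forms that LT mention, $\min(n',n'')$ and $C(n'+n''+1)^\tau$. For arbitrary $\psi$ it is stronger, and we do not know whether (J) would suffice alongside (II′).

Assumption (H) is the counterpart of the condition $Nh^5=O(1)$ that LT impose for the marginal density. Section 5.1 shows that it cannot simply be omitted.

Our results for general designs use the following form of (I). It is implied by (I) and (2.2), as shown in Section 6.3.

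*Assumption (I′):* Conditions (I)(i) and (I)(ii) hold, and the joint densities at two, three and four distinct sites are bounded by $C$.

## 4. ASYMPTOTICS FOR THE JOINT DENSITY ESTIMATOR

### 4.1 Asymptotic Bias

Let $B_2=\mu_{K,2}(f_{xx}+f_{yy})(x,y;\mathbf s_0)$.

**Theorem 1.** *Under (I′) and (III), if $\sum_e|L_e|=O(|\Lambda_1|)$, then*

$$
E\hat f=f_0+\tfrac12B_2h^2+o(h^2)+O(b).
$$

The crude term $O(b)$ is enough. After multiplication by the rate $Nhb$, it vanishes under LT's condition $Nhb^2\to0$. No second-order expansion in the lag is required.

### 4.2 Asymptotic Normality for General Designs

Given $r_N>0$, call two pairs *near* if some site of one is within distance $r_N$ of some site of the other. For $k=3,4$, let $T_k$ be the sum of $|a_ea_{e'}|$ over near $e,e'\in\mathcal E$ that together involve exactly $k$ sites.

**Theorem 2.** *Assume (I′) and (III). Suppose that, for some sequence $r_N$,*

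$$
\max_e|a_e|=o(h),\qquad hT_3+h^2T_4\to0,\qquad m\,\psi(2,N)\varphi(r_N)\to0. \tag{4.1}
$$

*Then*

$$
\frac{h\Lambda_1}{\sqrt{\Lambda_2}}(\hat f-E\hat f)\Rightarrow \mathcal N(0,f_0\nu_K^2).
$$

The normalization is computed from the observed sites, and neither kernel has to be bounded or nonnegative.

### 4.3 Asymptotic Normality Under DEI Asymptotics

**Proposition 1.** *Conditions (2.2) and (IV)(b) imply $N\delta_N^2\to\infty$. They are incompatible with (II), even if (II) is required only for discs.*

**Theorem 3.** *Assume (2.2), (I), (III) and (IV), together with either*

*(a) Assumptions (II) and (J), with $A_0=\int f_{\mathbf S}(\mathbf s+\mathbf s_0)f_{\mathbf S}(\mathbf s)\,d\mathbf s>0$; or*

*(b) Assumptions (II′), (J′) and (H).*

*Then, for every constant $B_1$,*

$$
Nhb\Big(\hat f-f_0-\tfrac12\{B_1b^2+B_2h^2\}\Big)\Rightarrow
\mathcal N\Big(0,\frac{f_0\nu_K^2\nu_L}{A_0}\Big). \tag{4.2}
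$$

*In case (b), $Nhb(\hat f-E\hat f)$ has this limit even without (H).*

With LT's value of $B_1$, case (a) contains their Theorem 4. It is vacuous by Proposition 1. Case (b) is the substantive statement, and its proof does not use the contradiction. We make no claim about the convergence of the rescaled variance of $\hat f$ or about the coefficient of $b^2$ in its bias. LT state these as separate theorems, and (4.2) requires neither.

## 5. EXAMPLES

This section shows that the hypotheses can be met. It plays no part in the proofs of Theorems 1–3.

### 5.1 A Perturbed Grid

Let $Y=Z+\varepsilon$, where $Z$ is a centered stationary Gaussian field with a compactly supported $C^2$ covariance function. The $\varepsilon(\mathbf s)$ are independent standard normal variables, independent of $Z$. All covariance matrices at distinct points dominate the identity, and the dependence has finite range. Hence (I) holds with $\psi\equiv1$ and $\varphi(d)=Ce^{-d}$.

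Let $K$ be the standard normal density and $L$ the indicator of $[-1/2,1/2]^2$. Take $\mathbf s_0=(1,0)$, $b=N^{-1/2}$ and $h=N^{-\eta}$ with $0<\eta<1/2$. Place $N$ points row by row on a square grid with $\lceil\sqrt N\rceil$ columns and mesh $1/\lceil\log N\rceil$. Then displace each point arbitrarily by less than $b/4$.

For large $N$, the set $\mathcal E$ consists of the pairs whose lag before displacement was $\mathbf s_0$. Thus $\Lambda_1=\Lambda_2\sim N=(Nb)^2$, and (II′) holds with $A_0=\nu_L=1$. Since $\delta_N\sim1/\log N$ and $c_N$ exceeds a positive power of $N$, conditions (2.2), (IV) and (J′) hold as well. Theorem 3(b) therefore applies for $1/6\le\eta<1/2$.

Now take $Z=0$, $x=y=0$ and $\eta<1/10$, so that only (H) fails. Here $E\hat f=\{2\pi(1+h^2)\}^{-1}$, and

$$
Nhb\,(E\hat f-f_0-\tfrac12B_2h^2)\sim Nbh^5/(2\pi)\to\infty .
$$

Hence (4.2) fails.

### 5.2 Random Sites in an Expanding Domain

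The proof of Theorem 3(b) shows that its hypotheses force each site to belong to boundedly many pairs. Theorem 2 has no such restriction. It also covers designs of the kind used by Hall and Patil (1994).

**Corollary 1.** *Let $\mathbf s_i=\lambda\mathbf U_i$, where $\lambda=\lambda_N\to\infty$ and the $\mathbf U_i$ are iid with a bounded density $g$. Assume (III) with $L$ bounded, and (I′) with one density bound for all configurations of sites. Put $M=(Nb/\lambda)^2$, and suppose that for some $r_N\ge1$,*

$$
Mh^2\to\infty,\qquad Nhb\,r_N/\lambda^2\to0,\qquad M\psi(2,N)\varphi(r_N)\to0 .
$$

*Then there are sets $\Omega_N$ of configurations, with probability tending to one, such that along any fixed sequence of configurations from the $\Omega_N$,*

$$
\sqrt M\,h\,(\hat f-E\hat f)\Rightarrow\mathcal N\Big(0,\frac{f_0\nu_K^2\nu_L}{\int g^2}\Big).
$$

*If also $\sqrt M hb\to0$ and $\sqrt M h^3=O(1)$, then $E\hat f$ may be replaced by $f_0+B_2h^2/2$.*

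This agrees with LT's variance formula when the intensity $f_{\mathbf S}=\lambda^{-2}g(\cdot/\lambda)$ is allowed to spread out with the domain. For the field of Section 5.1, all the conditions hold with $\lambda=N^{2/5}$, $b=N^{-3/10}$, $h=N^{-1/10}$ and $r_N=N^{1/10}$.

## 6. THE PROOFS OF THE THEOREMS

We borrow two textbook facts: Ibragimov and Linnik (1971, Theorem 17.2.1) and the Lindeberg–Feller theorem (Durrett 2019, Theorem 3.4.10).

**Lemma 1.** *(a) If $U$ is $\mathcal A$-measurable, $V$ is $\mathcal B$-measurable, and both are real with $|U|,|V|\le1$, then $|E(UV)-EU\,EV|\le4\alpha(\mathcal A,\mathcal B)$. Taking real and imaginary parts gives the bound $16\alpha(\mathcal A,\mathcal B)$ for complex variables.*

*(b) For each $N$, let $W_{N,e}$ be finitely many independent centered variables. Suppose that $\sum_eEW_{N,e}^2\to\sigma^2<\infty$ and that $\sum_eE[W_{N,e}^2;|W_{N,e}|>\epsilon]\to0$ for every $\epsilon>0$. Then $\sum_eW_{N,e}\Rightarrow\mathcal N(0,\sigma^2)$.*

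When $\sigma=0$, part (b) follows from Chebyshev's inequality.

Throughout, $N$ is large. As $L$ has bounded support,

$$
\|\mathbf d_e-\mathbf s_0\|\le Cb\qquad(e\in\mathcal E). \tag{6.1}
$$

Since $\mathbf s_0\ne\mathbf 0$, the set $\mathcal E$ contains no pair $(j,j)$, and never both $(j,\ell)$ and $(\ell,j)$. Two distinct members of $\mathcal E$ therefore involve three or four sites.

### 6.1 Proof for Section 4.1

*Proof of Theorem 1.* A change of variables gives

$$
h^{-2}EK_e=\iint K(u)K(v)f(x+hu,y+hv;\mathbf d_e)\,du\,dv .
$$

The function $f(x+u,y+v;\mathbf d_e)$ differs from its second-order Taylor polynomial in $(u,v)$ by at most $(u^2+v^2)\omega(u,v)$. Here $\omega$ is bounded, tends to zero at the origin, and does not depend on $e$ or $N$. For $u^2+v^2\le1$ this follows from (I)(ii) and (6.1). Elsewhere it holds because the pair densities and the Taylor coefficients are bounded.

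By (III) and dominated convergence, uniformly in $e$,

$$
h^{-2}EK_e=f(x,y;\mathbf d_e)+\tfrac12h^2\mu_{K,2}(f_{xx}+f_{yy})(x,y;\mathbf d_e)+o(h^2).
$$

By (6.1), the right side is $f_0+B_2h^2/2+o(h^2)+O(b)$. Now average with the weights $L_e/\Lambda_1$, which sum to one and have bounded absolute sum. □

### 6.2 Proofs for Section 4.2

The following inequality handles the dependence among the summands. Write $\imath=\sqrt{-1}$.

**Lemma 2** (comparison lemma). *Let $X_1,\dots,X_m$ be real and square integrable. For each $e$, split $\{1,\dots,e-1\}$ into two sets $D_e$ and $F_e$, and put $\alpha_e=\alpha(\sigma(X_e),\sigma(X_{e'}:e'\in F_e))$. Then, for real $t$,*

$$
\Big|E\prod_e\exp(\imath tX_e)-\prod_eE\exp(\imath tX_e)\Big|
\le t^2\sum_e\sum_{e'\in D_e}\big(E|X_eX_{e'}|+E|X_e|\,E|X_{e'}|\big)+16\sum_e\alpha_e .
$$

*Proof.* Let $\xi_e=\exp(\imath tX_e)$, and let $P_e$ and $Q_e$ be the products of the $\xi_{e'}$ over $D_e$ and $F_e$, respectively. Telescoping gives

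$$
E\prod_e\xi_e-\prod_eE\xi_e=\sum_eE[(\xi_e-E\xi_e)P_eQ_e]\prod_{e'>e}E\xi_{e'} ,
$$

where the last product has modulus at most one. Write $P_eQ_e=Q_e+(P_e-1)Q_e$. The first part contributes at most $16\alpha_e$, by Lemma 1(a). For the second, use $|Q_e|=1$ and

$$
|\xi_e-E\xi_e|\le|t|(|X_e|+E|X_e|),\qquad |P_e-1|\le|t|\sum_{e'\in D_e}|X_{e'}| . \qquad\square
$$

*Proof of Theorem 2.* Since the joint densities are bounded,

$$
E|K_e|\le Ch^2,\qquad E|K_eK_{e'}|\le Ch^k \tag{6.2}
$$

when $e\neq e'$ together involve $k$ sites. Indeed, integration over the value at a site occurring once gives $h\int|K|$. A site occurring twice gives at most $h\nu_K$, by the Cauchy–Schwarz inequality.

Order $\mathcal E$ arbitrarily, and let $D_e$ consist of the predecessors of $e$ that are near $e$. All sites of the other predecessors are farther than $r_N$ from both sites of $e$, so $\alpha_e\le\psi(2,N)\varphi(r_N)$. By (6.2) and (4.1), the bound in Lemma 2 is at most

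$$
Ct^2(hT_3+h^2T_4)+16m\,\psi(2,N)\varphi(r_N)\to0 .
$$

Centering the $X_e$ multiplies both terms on the left of Lemma 2 by the same number of modulus one. By (2.1) and Lévy's continuity theorem, it now suffices to verify Lemma 1(b) for independent copies of the $X_e-EX_e$.

By (6.2), $\sum_e(EX_e)^2\le Ch^2\to0$. By (6.1) and dominated convergence,

$$
\sum_eEX_e^2=\iint K^2(u)K^2(v)\sum_ea_e^2f(x+hu,y+hv;\mathbf d_e)\,du\,dv\to f_0\nu_K^2 .
$$

Thus the variances add up to $f_0\nu_K^2+o(1)$.

Finally, fix $\epsilon>0$. Eventually $\max_e|EX_e|\le\epsilon$. Then $|X_e-EX_e|>2\epsilon$ implies both $|X_e|>\epsilon$ and $|X_e-EX_e|\le2|X_e|$. The Lindeberg sum at level $2\epsilon$ is therefore at most

$$
4\sum_eE[X_e^2;|X_e|>\epsilon]\le C\iint K^2(u)K^2(v)\,
I\Big\{|K(u)K(v)|>\frac{\epsilon h}{\max_e|a_e|}\Big\}\,du\,dv .
$$

This tends to zero because $K$ is square integrable and $\max_e|a_e|=o(h)$. □

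### 6.3 Proofs for Section 4.3

By (2.2), the open discs of radius $c_1\delta_N/2$ about the sites are disjoint. Comparing areas shows that

$$
\text{a disc of radius } r \text{ contains at most } C(1+r^2/\delta_N^2)\text{ sites.} \tag{6.3}
$$

*Proof of Proposition 1.* The exponent of $h$ in the last condition of (IV)(b) is less than 2, so $Nb^2\delta_N^{-2}h^2\to0$. Hence

$$
N\delta_N^2=\frac{(Nhb)^2}{Nb^2\delta_N^{-2}h^2}\to\infty .
$$

By (6.3), every fixed disc contains $O(\delta_N^{-2})=o(N)$ sites. Under (II), the probability density $f_{\mathbf S}$ would integrate to zero over every disc, which is impossible. □

*Proof of Theorem 3.* Proposition 1 disposes of case (a). In case (b), we check the hypotheses of Theorems 1 and 2.

*Step 1 (Assumption (I′)).* By (I)(iii), it suffices to bound the marginal density $p$. Let $\mathbf s_k$ be the site nearest to $\mathbf s_1$, and $\mathbf s_i$ the farthest. Fix a bounded interval $J$ with $P(Y_1\notin J)\le1/4$. For any bounded interval $A$, mixing and the bound on trivariate densities give

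$$
\tfrac12\int_Ap\le P(Y_i\in A)\,P(Y_1\in J,\,Y_k\in J)\le C|A||J|^2+\psi(1,2)\varphi(\Delta_N-\delta_N).
$$

Letting $N\to\infty$ shows that $p$ is essentially bounded. The pair densities, being continuous, are then uniformly bounded everywhere.

*Step 2 (condition (4.1)).* By (6.1) and (6.3), each site belongs to at most $d_N=C(1+b^2/\delta_N^2)$ members of $\mathcal E$, so $m\le Nd_N$. Using in turn (II′), the Cauchy–Schwarz inequality and $N\delta_N^2\to\infty$, we get

$$
Nb^2\le\frac{C\Lambda_1^2}{N\Lambda_2}\le\frac{Cm}N\le Cd_N\le C+o(Nb^2).
$$

Hence $Nb^2=O(1)$, $d_N=O(1)$ and $m=O(N)$.

Take $r_N=c_N$. The first and third parts of (4.1) now follow from (II′) and (J′). Each pair shares a site with $O(1)$ others and, by (6.3), is near $O(c_N^2/\delta_N^2)$ others. Since $2|a_ea_{e'}|\le a_e^2+a_{e'}^2$, we have $T_3=O(1)$ and

$$
h^2T_4\le\frac{Ch^2c_N^2}{\delta_N^2}
=C(Nb^2)^{2/\gamma}\big\{\delta_N^{-2(1+2/\gamma)}h^{1-2\theta/\gamma}\big\}h^{1-2\theta/\gamma}\to0,
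$$

by (IV)(a) and $\gamma>2\theta$. This gives the second part.

*Step 3 (conclusion).* By (II′), $h\Lambda_1/\sqrt{\Lambda_2}\sim Nhb\sqrt{A_0/\nu_L}$. Theorem 2 therefore gives the stated limit for $Nhb(\hat f-E\hat f)$. By Theorem 1, this variable differs from the left side of (4.2) by $o(Nbh^3)+O(Nhb^2)$. That difference tends to zero by (H) and (IV)(b). □

### 6.4 Proof for Section 5.2

*Proof of Corollary 1.* In this proof, probabilities refer to the sites. The density $q$ of $\mathbf U_1-\mathbf U_2$ is continuous because $g$ is square integrable, and $q(0)=\int g^2$. For $G=L$, $L^2$ or $I\{L\neq0\}$, put

$$
S_G=\sum_{j\ne\ell}G\big((\mathbf s_j-\mathbf s_\ell-\mathbf s_0)/b\big).
$$

These three sums are $\Lambda_1$, $\Lambda_2$ and $m$. We have

$$
ES_G=N(N-1)\frac{b^2}{\lambda^2}\int G(\mathbf z)\,q\Big(\frac{\mathbf s_0+b\mathbf z}{\lambda}\Big)d\mathbf z\sim Mq(0)\int G .
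$$

Given the other sites, a site falls in a prescribed disc of radius $r$ with probability at most $Cr^2/\lambda^2$. The expected numbers of terms in $T_3$ and $T_4$ are therefore at most

$$
CN^3(b/\lambda)^4=CM^2/N\qquad\text{and}\qquad CN^4(b/\lambda)^4(r_N/\lambda)^2=CM^2r_N^2/\lambda^2 .
$$

Terms of $S_G$ with disjoint indices are independent, so $\operatorname{var}S_G\le C(M+M^2/N)=o(M^2)$. Hence $S_G/M\to q(0)\int G$ in probability. It follows that $\max_e|a_e|=O_P(M^{-1/2})$ and

$$
hT_3=O_P(Nhb^2/\lambda^2),\qquad h^2T_4=O_P\{(Nhb\,r_N/\lambda^2)^2\}.
$$

Thus $\max_e|a_e|/h$, $hT_3+h^2T_4$, $m\psi(2,N)\varphi(r_N)$ and the three errors $|S_G/M-q(0)\int G|$ tend to zero in probability. Let $\Omega_N$ be the set on which the sites are distinct and these six quantities are at most $\epsilon_N$, where $\epsilon_N\to0$ slowly enough that $P(\Omega_N)\to1$. On $\Omega_N$ we also have $\sum_e|L_e|\le Cm=O(\Lambda_1)$. Theorems 1 and 2 now give the result. □
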